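\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\step}[1]{\medskip\noindent{\it #1}}
\newcommand{\app}[1]{\refstepcounter{section}\section*{Appendix \thesection: #1}}

\title{The Average Run Length of the Largest-Eigenvalue Shewhart Chart for Arbitrary Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the chart that monitors a Gaussian data stream through the largest eigenvalue of a sliding-window sample covariance matrix. We prove that its average run length (ARL) is $1/(p\,\Theta(r))$, with relative error bounded by a negative power of $\log(1/p)$. Here $p$ is the probability that one window exceeds the threshold, $r$ is the ratio of the two roots of a scalar equation, and $\Theta$ is an explicit function. The error bound is the same for every dimension, window length and population covariance. The lower bound on the ARL needs only that $p$ be small. The upper bound also needs the predicted ARL to exceed the window length by a power of $\log(1/p)$. The result corrects the white-noise formula of Xie, Xie and Moustakides, and it covers spiked covariances of any strength.
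\end{abstract}

\section{INTRODUCTION}

Many monitoring systems, from seismic arrays to wearable sensors, look for a common signal that appears in several channels at once. A natural detector tracks the largest eigenvalue of the sample covariance of the most recent observations. Its threshold is chosen to give a prescribed mean time to a false alarm, the {\it average run length} (ARL). This mean is hard to compute, because successive windows share almost all of their data and exceedances come in clusters.

To be specific, let $x_1,x_2,\ldots\in\mathbb R^k$ be independent centered Gaussian vectors, $w$ the window length and $b$ the threshold. For white noise, Xie, Xie and Moustakides (2020, Theorem 4.2) give an asymptotic ARL formula that accounts for the overlap. Their derivation treats the largest eigenvalue as a Gaussian process. The formula gives reasonable thresholds in their experiment, but it is not asymptotically correct (Remark \ref{rem:old}).

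This paper makes two contributions. First, we determine the ARL, including its leading constant, for an {\it arbitrary} covariance matrix. The effect of the overlap is a single explicit function of a single number. Second, we bound the relative error with absolute constants. One statement therefore covers fixed and growing dimension, short and long windows, spectra with or without outliers, and thresholds from the Tracy--Widom tail to large deviations.

\subsection{Related Work}

Later work on subspace changes has concentrated on CUSUM procedures, such as the window-limited CUSUM of Xie, Moustakides and Xie (2023). For covariance monitoring in high dimensions, false alarms have been analyzed for $U$-statistics (Li and Li, 2023) and linear spectral statistics (Bao et al., 2026). These statistics are asymptotically Gaussian, which the largest eigenvalue in general is not.

The closest rigorous result known to us concerns moving sums. Fang and Siegmund (2016, Theorem 2.1) give a Poisson approximation with relative error for the scan statistic of an exponential family; see also Siegmund and Yakir (2000). It applies to our chart when $k=1$ and $b/w$ is fixed. There our clustering factor agrees with theirs, and their error bound is smaller than ours. We use the same passage to a local random walk, and the block method of Pickands (1969). The new difficulty is that the statistic is not a sum, and in high dimensions the other eigenvalues alter the walk.

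For a single window, large deviations under a general covariance were computed by Maillard (2021) and proved by Husson and McKenna (2023), for $k$ proportional to $w$ and no population outliers. Our exponent $I$ is the finite-sample form of their rate function. Tilting by spherical integrals is an idea of Guionnet and Husson (2020). We need a version of these estimates that loses only powers of $I$, and we prove one.

Largest eigenvalues of nested minors are studied by Paquette and Zeitouni (2017), Bao et al.\ (2025) and Bao and Xu (2026). The last two use martingale and secular-equation arguments along the minors, as we do in Appendix \ref{app:block}. Those papers concern almost sure envelopes for Wigner and $\beta$ ensembles, rather than run lengths.

\subsection{Organization}

Sections \ref{sec:setup} and \ref{sec:proc} define the model and the chart. Section \ref{sec:theory} states the theorem and the three estimates behind it. Section \ref{sec:ex} treats white and spiked covariances, and Section \ref{sec:end} discusses what remains open. All proofs are in the appendices.

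\section{PROBLEM SETUP}\label{sec:setup}

Throughout, $x_t\stackrel{\rm iid}{\sim}\mathcal N(0,\Sigma)$, where $\Sigma\ne0$ has eigenvalues $\sigma_1\ge\cdots\ge\sigma_k\ge0$. Nothing else is assumed about $\Sigma$. Up to scale, $\Sigma=\Id$ is the pre-change model of the {\it emerging} subspace problem. The spiked matrix $\Sigma=\Id+\theta uu^\intercal$, with $|u|=1$, is its post-change model, and also the pre-change model of the {\it switching} subspace problem.

The eigenvalues of a symmetric matrix are written $\lambda_1\ge\lambda_2\ge\cdots$. The letters $c,C$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are also absolute.

\section{DETECTION PROCEDURE}\label{sec:proc}

The Largest-Eigenvalue Shewhart chart stops at
\[
T_{\rm E}=\inf\Big\{t\ge1:\ \lambda_1\Big(\sum_{i=\max(1,t-w+1)}^t x_ix_i^\intercal\Big)\ge b\Big\}.
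\]
We index the full windows by $t\ge0$ and put
\[
Z_t=\lambda_1\Big(\sum_{i=t+1}^{t+w}x_ix_i^\intercal\Big),\qquad p=\P(Z_0\ge b),\qquad L=\log(1/p).
\]
The incomplete initial windows are dominated by the first full one. Hence $T_{\rm E}>w+t$ exactly when $Z_0,\ldots,Z_t<b$.

\section{THEORETICAL ANALYSIS}\label{sec:theory}

\subsection{The Clustering Factor}

For $n\ge1$, $z\in\mathbb R$ and $0<s<1/\sigma_1$ define
\[
h_{n,z}(s)=sz-n\log s+\sum_j\log(1-s\sigma_j),\qquad
I_n(z)=\tfrac12\sup_{s\le s'}\{h_{n,z}(s')-h_{n,z}(s)\}.
\]
Write $h=h_{w,b}$ and $I=I_w(b)$. The derivative $h'$ is strictly concave and tends to $-\infty$ at both ends. So when $I>0$ the equation
\begin{equation}\label{roots}
\frac ws+\sum_{j=1}^k\frac{\sigma_j}{1-s\sigma_j}=b
\end{equation}
has exactly two roots $s_-<s_+$ in $(0,1/\sigma_1)$, and $2I=h(s_+)-h(s_-)$. Put
\[
r=s_+/s_-,\qquad D=s_+-s_-,\qquad \gamma=1-1/r,
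\]
and
\begin{equation}\label{theta}
\Theta(r)=\Big(1-\frac1r\Big)\exp\Big\{-\frac1\pi\int_0^{4\arctan(1/\sqrt r)}\frac{t}{\sin t}\,dt\Big\}.
\end{equation}
Then $\Theta(r)\sim(r-1)^2/2$ as $r\downarrow1$, and $\Theta(r)=1-O(r^{-1/2})$. In particular $\Theta(r)\asymp\gamma^2$.

The roots have a simple meaning. Near an exceedance, dropping an observation lowers the statistic by about $\chi_1^2/s_-$, and adding one raises it by about $\chi_1^2/s_+$. The overshoot is nearly exponential with rate $D/2$.

\subsection{ARL of the Largest-Eigenvalue Shewhart Chart}

\begin{theorem}[ARL for arbitrary covariance]\label{main}
There are absolute constants $C,L_0$ such that the following holds for all $k,w,\Sigma,b$ with $L\ge L_0$.
\begin{enumerate}
\item[(i)] The roots $s_\pm$ exist, and $|L-I|\le C\log L$.
\item[(ii)] $\displaystyle \E[T_{\rm E}]\ge(1-CL^{-1/250})\Big(w+\frac1{p\,\Theta(r)}\Big)$.
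\item[(iii)] If $wp\,\Theta(r)\le L^{-C}$, and in particular if $wp^2\le1$, then
\[
\big|\,p\,\Theta(r)\,\E[T_{\rm E}]-1\,\big|\le CL^{-1/250}.
\]
\end{enumerate}
\end{theorem}

Part (iii) includes the whole regime $w\ll1/p$ considered by Xie, Xie and Moustakides (2020). By (ii), a threshold set from the formula is asymptotically safe even when the condition in (iii) fails.

\begin{remark}[Comparison with the earlier formulas]\label{rem:old}
Fix $k,w$, take $\Sigma=\Id$, and let $b\to\infty$. Then $I\sim b/2$ and $\Theta(r)\to1$, so $\log\E[T_{\rm E}]\sim b/2$. Theorem 4.2 of Xie, Xie and Moustakides (2020) gives a logarithm of order $b^2$, so it cannot hold as an asymptotic equality. Their simpler approximation $1/p$ is too small by the factor $1/\Theta(r)$, which is unbounded as $r\downarrow1$.
\end{remark}

\subsection{One Window, Nearby Windows and Distant Windows}

The theorem rests on three estimates. In them and in the appendices, $I$ exceeds a large absolute constant and $\Lambda=I^{1/100}$.

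\begin{lemma}[One window]\label{one}
We have $I^{-C}e^{-I}\le p\le CIe^{-I}$. For $|y|\le\sqrt I$,
\[
\P(Z_0\ge b+y/D)=p\exp\{-y/2+O(|y|I^{-1/2}\log I)\}.
\]
\end{lemma}

\begin{lemma}[Nearby windows]\label{block}
Let $r\le\Lambda$ and $m=\lceil\Lambda/\gamma^2\rceil$. Then
\[
\P\Big(\max_{0\le t\le m}Z_t\ge b\Big)=mp\,\Theta(r)\,(1+O(1/\Lambda)).
\]
The same holds with the maximum restricted to a suitable deterministic grid of at most $I^C$ points of $\{0,\ldots,m\}$.
\end{lemma}

\begin{lemma}[Distant windows]\label{pair}
If $t\gamma^2\ge1$, then $\P(Z_0\ge b,Z_t\ge b)\le I^Cp\,e^{-c\min(t\gamma^2,I)}$. If $t\gamma^2\ge I^3$, this probability is at most $I^Cp^2$.
\end{lemma}

\section{EXAMPLES}\label{sec:ex}

\subsection{White Noise}

For $\Sigma=\Id$, equation \eqref{roots} is quadratic and
\[
r=\frac{b+w-k+\sqrt{(b+w-k)^2-4bw}}{b+w-k-\sqrt{(b+w-k)^2-4bw}}.
\]
We may also replace $p$ by the tube approximation of Kuriki and Takemura (2001),
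\[
\hat p=\frac{\sqrt\pi\,2^{-(k+w-1)/2}}{\Gamma(k/2)\Gamma(w/2)}\sum_{j=0}^{\min(k,w)-1}(-1)^jj!\binom{k-1}j\binom{w-1}j\int_b^\infty\lambda^{(k+w-3)/2-j}e^{-\lambda/2}\,d\lambda .
\]

\begin{corollary}[Explicit ARL]\label{white}
For $\Sigma=\Id$, under the conditions of Theorem \ref{main}(iii),
$\E[T_{\rm E}]=(1+O(L^{-1/250}))/(\hat p\,\Theta(r))$.
\end{corollary}

\subsection{Spiked Covariance}

For $\Sigma=\Id+\theta uu^\intercal$, equation \eqref{roots} reads
\[
\frac ws+\frac{k-1}{1-s}+\frac{1+\theta}{1-s(1+\theta)}=b .
\]
Theorem \ref{main} is uniform in $\theta$, including the values near $\sqrt{k/w}$ where an outlier leaves the bulk. It gives the ARL when a subspace is present before the change. It also gives the expected delay after a change at time zero, when that change is so weak that a single window rarely exceeds $b$.

\section{CONCLUSION AND DISCUSSIONS}\label{sec:end}

The ARL of the chart is determined by the one-window probability $p$ and the ratio $r$, whatever the covariance. The exponent $1/250$ has not been optimized and the constants are not explicit, so the theorem does not certify numerical accuracy at a given moderate threshold. We also do not prove an upper bound matching (ii) when $wp\,\Theta(r)>L^{-C}$. This case arises only if $w>p^{-2}$.

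\appendix

\app{Preliminary Estimates}

Below, $g_j$ are independent standard normal variables, $\Phi$ is their distribution function, and $\|\cdot\|_\nu$ is the $L^\nu$ norm. Besides textbook inequalities we use the following results.
\begin{enumerate}
\item[(T1)] A sum $\xi=\sum R_jg_j^2$ with $R_j>0$ is self-decomposable, hence unimodal (Yamazato, 1978). Its mode is within $\sqrt3$ standard deviations of its mean (Johnson and Rogers, 1951). For every $u$, $\P(|\xi-u|\le\epsilon\|\xi-u\|_2)\le C\sqrt\epsilon$ (Carbery and Wright, 2001).
\item[(T2)] Let $X$ be a centered Gaussian vector. For convex $f$, the function $z\mapsto\Phi^{-1}(\P(f(X)\le z))$ is concave (Ehrhard, 1983). The probability of a symmetric convex set decreases when the covariance increases (Anderson, 1955). Any two such sets are positively correlated (Royen, 2014).
\item[(T3)] For martingale differences $d_1,\ldots,d_m$ in a Hilbert space and $\nu\ge2$, we have $\|\max_j|\sum_{i\le j}d_i|\,\|_\nu\le C\nu\sqrt m\max_i\|d_i\|_\nu$ (Burkholder, 1991).
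\end{enumerate}
We also use the secular equation: if $\varphi$ has nonzero coordinates $\varphi_j$ in an eigenbasis of $M$, the top eigenvalue of the compression of $M$ to $\varphi^\perp$ is the root in $(\lambda_2,\lambda_1)$ of $\sum_j\varphi_j^2/(\lambda-\lambda_j)=0$. Put
\[
a_{n,z}(s)=s^{-1/2}e^{-h_{n,z}(s)/2},\quad a=a_{w,b},\quad \kappa_u(s)=\frac su-1-\log\frac su,\quad
\delta=\frac{\Lambda^6D}{\sqrt I},\quad z_n=b+\frac{n-w}{s_-}.
\]

\step{Step 1. Deterministic bounds.}
Taking the second divided difference of $sh'(s)$ gives
\[
sh'(s)=(s-s_-)(s_+-s)q(s),\qquad q(s)=\sum_j\frac{\sigma_j^2}{(1-s_-\sigma_j)(1-s_+\sigma_j)(1-s\sigma_j)} .
\]
Letting $s\to0$ shows $q(0)=w/(s_-s_+)$. The function $q$ increases and $(s_+-s)q(s)$ decreases. Thus $q(0)\le q(s_-)\le q(0)/\gamma$, and $q(s_-)\le q(s)\le q(s_-)D/(s_+-s)$ on $[s_-,s_+)$. Integrating $h'$, with $(s-s_-)/s\le\gamma$, gives
\begin{equation}\label{scale}
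I\asymp q(s_-)D^3/s_+,\qquad cwr\gamma^3\le I\le Cwr\gamma^2,\qquad r\le CI .
\end{equation}
The same bounds, and the concavity of $h'$ for points outside $[s_-,s_+]$, give
\begin{equation}\label{slope}
|h'(s)|\ge cID^{-2}\min_\pm|s-s_\pm|\ \text{ for all }s,\qquad 0\le h'\le CI/D\ \text{ on }[s_-,s_+].
\end{equation}
Hence $h(s)-h(s_-)\ge cI(s-s_-)^2/D^2$ on $(0,s_+]$. Since $\int_0^\infty(s_-/s)^{1/2}e^{-c(s-s_-)^2/D^2}ds\le CD$, we get, for $u\ge0$,
\begin{equation}\label{mass}
a\asymp a(s_-)\text{ on }[s_-,s_-+D/I],\qquad
\int_0^{s_+}a(s)\one_{\{|s-s_-|\ge u\}}ds\le CDa(s_-)e^{-cIu^2/D^2}.
\end{equation}
Finally, $\sum\sigma_j^2\le\sum\sigma_j^2/(1-s_-\sigma_j)\le q(0)\le w/s_-^2$. By \eqref{roots} and a Chernoff bound,
\begin{equation}\label{diag}
b-\tr\Sigma\le2w/s_-,\qquad \P(|x_1|^2\le\tr\Sigma-uw/s_-)\le e^{-u^2w/4}.
\end{equation}

\step{Step 2. Change of measure.}
For a symmetric matrix $M$, let $F_{M,z}$ be the density of $|\varphi|^2$ under the measure $e^{\varphi^\intercal(M-z)\varphi/2}d\varphi$. It is the convolution of the functions $t^{-1/2}e^{(\lambda_j-z)t/2}$, $t>0$. If $\lambda_1<z$, it is proportional to the density of $\sum g_j^2/(z-\lambda_j)$. In the other case,
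\begin{equation}\label{push}
\lambda_1(M)\ge z\quad\Longrightarrow\quad\int_{s_1}^{s_2}F_{M,z}(s)\,ds\le2(s_2-s_1)F_{M,z}(s_2)\qquad(s_1<s_2).
\end{equation}
Indeed, the factor $j=1$, extended by zero to $t\le0$, satisfies this inequality, and convolution with a positive measure preserves it.

Add an independent observation $x_0\sim\mathcal N(0,\Sigma)$. Let $G_n$ be the Gram matrix of $x_1,\ldots,x_n$ and $M_n$ that of $x_0,\ldots,x_n$, so that $Z_0=\lambda_1(G_w)$. Let $\mathcal G_n$ be generated by the spectra of $M_j$, $j\ge n$. Let $\Q_s$, with expectation $\E_s$, be $\P$ tilted by $e^{s|x_0|^2/2}$. Under $\Q_s$, the vector $x_0$ has covariance $\Sigma(\Id-s\Sigma)^{-1}$, and {\it the sequence $(G_n)$ keeps its original law}.

The law $\P$ is invariant under orthogonal mixing of $x_0,\ldots,x_n$. So if the pair (data, $\varphi$) is weighted by $e^{\varphi^\intercal(M_n-z)\varphi/2}d\varphi$, then $s=|\varphi|^2$ has density $c_na_{n,z}(s)$, where $c_n$ depends only on $n$. Given $\varphi$, the data rotated to make $\varphi$ the direction of index $0$ have law $\Q_s$. In particular, the compression of $M_n$ to $\varphi^\perp$ is then distributed as $G_n$. For $\mathcal G_n$-measurable $Y\ge0$ we also get
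\begin{equation}\label{tilt}
\E[YF_{M_n,z}(s)]=c_na_{n,z}(s)\,\E_s[Y].
\end{equation}

Let $n\ge w$, $|y|\le I$ and $z=z_n+y/D$. Then $a_{n,z}(s)$ is proportional to $a(s)\exp\{-(n-w)\kappa_{s_-}(s)/2-sy/(2D)\}$. So $a_{n,z}(s_+)\le Ce^{-I-y/2}a_{n,z}(s)$ for $s\in[s_-,s_-+D/I]$. If $Y$ vanishes unless $\lambda_1(M_n)\ge z$, then \eqref{push} on $[s_-,s_+]$ and \eqref{tilt} give
\begin{equation}\label{dom}
\frac ID\int_{s_-}^{s_-+D/I}\E_s[Y]\,ds\le CIe^{-I-y/2}\,\E_{s_+}[Y].
\end{equation}

\step{Step 3. The rest of the spectrum.}
Call a list $(\lambda_j)$, or a matrix with this spectrum, {\it $\epsilon$-regular at $z$} if all $\lambda_j<z$ and the numbers $R_j=1/(z-\lambda_j)$ satisfy
\[
\Big|\sum R_j-s_-\Big|\le\epsilon,\qquad\sum R_j^2\le\epsilon^2 .
\]
Let $M^\circ$ be the spectrum of $M$ without its top eigenvalue. In the sequence $M_n,G_n,M_n^\circ,G_n^\circ$, each list interlaces its predecessor from below. So $\epsilon$-regularity of one implies $2\epsilon$-regularity of the next. Put $X_n=D(\lambda_1(G_n)-z_n)$.

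\begin{lemma}\label{reg}
Let $m\ge0$ be an integer with $4m\delta^2\le s_-^2$, let $|y|\le I$, and let $n$ range over $[w,w+m]$. Then
\begin{enumerate}
\item[(a)] $\P(\text{some $G_n$ is not $\delta/4$-regular at }z_n)\le e^{-\Lambda^9}$;
\item[(b)] $\P(\text{some }X_n\ge y)\le CIe^{-I-y/2}$;
\item[(c)] $\P(\text{for some $n$, $X_n\ge y$ and $G_n^\circ$ is not $\delta$-regular at }z_n)\le CIe^{-I-y/2-\Lambda^9}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Draw $s$ with density proportional to $a$ on $(0,s_+)$, and then draw the data from $\Q_s$. Let $J=\{s>0:|s-s_-|\le\delta/\Lambda\}$. By \eqref{mass}, $s\notin J$ has probability at most $CIe^{-c\Lambda^{10}}$. Its conditional probability given $\mathcal G_n$ is a martingale as $n$ decreases. By Doob's inequality, outside an event of probability $e^{-\Lambda^9}$ it is at most $1/I$ for all $n$.

Write $F=F_{M_n,z_n}$. By \eqref{tilt}, the conditional density of $s$ is proportional to $F(s)e^{(n-w)\kappa_{s_-}(s)/2}$. The exponential factor is at least $1$, and at most $C$ on $J$. Therefore
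\begin{equation}\label{post}
\int_{(0,s_+)\setminus J}F\le\frac CI\int_JF .
\end{equation}
We show that this forces $M_n$ to be $\delta/8$-regular at $z_n$, which proves (a).

Fix a large absolute constant $K$. If $\lambda_1(M_n)\ge z_n-K/D$, then \eqref{push} at that level gives $\int_JF\le4De^KF(s)$ for all $s\in[s_-+D/2,s_+]$, contradicting \eqref{post}. So $F$ is proportional to the density of $\xi=\sum R_jg_j^2$, with all $R_j\le D/K$. The mode of $\xi$ is at most $s_-+D/2$. Otherwise the translate of $J$ by its own length would carry at least as much mass as $J$.

If ${\rm sd}(\xi)\le D/10$, then (T1) and Chebyshev's inequality give $\P(\xi\le s_+)\ge1/2$. If not, (T1) and the Berry--Esseen theorem give $\P(\xi\le s_+)\ge\Phi(-\sqrt3)-C/K\ge0.02$. In both cases \eqref{post} yields $\P(\xi\in J)\ge0.01$. The last part of (T1) then gives
\[
\Big(\sum R_j-s_-\Big)^2+2\sum R_j^2=\|\xi-s_-\|_2^2\le C\delta^2/\Lambda^2\le(\delta/8)^2 .
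\]

(b) The event implies $\lambda_1(M_n)\ge z_n+y/D$ for some $n$. Split the latter event according to the largest such $n$. The $n$th piece lies in $\mathcal G_n$. Apply \eqref{dom} to each piece and sum, recalling that the original event has the same probability under every $\Q_s$.

(c) Argue as in (b), requiring also that $M_n^\circ$ is not $\delta/2$-regular at $z_n$. The union of the pieces is contained in the event of (a), so its $\Q_{s_+}$-probability is at most $e^{-\Lambda^9}$.
\end{proof}

Since $(w,b)$ is arbitrary, (b) gives $\P(\lambda_1(G_n)\ge z)\le Cue^{-u}$ whenever $I_n(z)\ge u\ge1$. Also $I_{w+1}(b+y/D)\ge I+y/2-\frac12\log r$. Hence
\begin{equation}\label{plus}
\P(\lambda_1(G_{w+1})\ge b+y/D)\le CI^2e^{-I-y/4}\qquad(y\ge-1).
\end{equation}

\app{Proof of Lemma \ref{one}}

The upper bound on $p$ has just been proved. Write $M=M_w$ and $\lambda_j=\lambda_j(M)$.

\step{Step 1. A tilt that places $\lambda_1$ near $b$.}
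We find $s\in[s_-+D/2,s_++D]$ such that
\begin{equation}\label{hit}
\Q_s(b+1/D\le\lambda_1\le b+2/D)\ge cI^{-3}.
\end{equation}
By (T2), $\Q_s(\lambda_1\ge z)$ is nondecreasing in $s$. It is also continuous. Apply \eqref{push} and \eqref{tilt} on $[s_-+D/2,s_+]$. By \eqref{slope}, $a\ge e^{cI}a(s_+)$ on the left half of this interval, so $\Q_{s_-+D/2}(\lambda_1\ge b)\le Ce^{-cI}$.

Define $s^*>s_+$ by $h(s^*)=h(s_+)-10$. By \eqref{slope}, $s^*-s_+\le CD/\sqrt I$. Let $E$ be the event that $\lambda_1<b+1/D$ and $M^\circ$ is $\delta$-regular at $b$, and let $z'=b+101/D$. On $E$, by (T1), the mode of $F_{M,z'}$ is at most $s_-+(1+\sqrt6)(\delta+D/100)<s_+$. So $F_{M,z'}(s^*)\le F_{M,z'}(s_+)$, and \eqref{tilt} gives
\[
\Q_{s^*}(E)\le a_{w,z'}(s_+)/a_{w,z'}(s^*)\le0.01 .
\]
With Lemma \ref{reg}(a), this shows $\Q_{s^*}(\lambda_1\ge b+1/D)\ge0.9$. Choose $s\in[s_-+D/2,s^*]$ with $\Q_s(\lambda_1\ge b+1/D)=1/2$.

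Next we bound $\lambda_1$ from above. Let $d=1/\sigma_1-s_+$. The term $j=1$ of $q$ gives $I\ge cD^3/((d+D)^2d)$, so $d\ge cD/I$. The same term gives $-h'(u)\ge\frac14(1/\sigma_1-u)^{-1}$ for $u\ge s_++d/2$, so $1/\sigma_1-s^*\ge cd$. Thus $\omega=\frac14\min(D,1/\sigma_1-s^*)\ge cD/I$.

On $[s^*,s^*+2\omega]$ we have $q\le CIq(s_-)$, hence $|h'|\le CI^2/D$. For $z''=b+I^3/D$ it follows that $h'_{w,z''}\ge I^3/(2D)$ there. Now \eqref{push} and \eqref{tilt} on this interval give
\[
\Q_s(\lambda_1\ge z'')\le\Q_{s^*}(\lambda_1\ge z'')\le4e^{-\omega I^3/(4D)}\le1/4 .
\]
The concave function $z\mapsto\Phi^{-1}(\Q_s(\lambda_1\le z))$ vanishes at $b+1/D$ and is at least $\Phi^{-1}(3/4)$ at $z''$. This proves \eqref{hit}.

\step{Step 2. The other eigenvalues.}
Put $R_j=1/(b-\lambda_j)$; sums in this step and the next run over $j\ge2$. Let $E'$ be the event that $b+1/D\le\lambda_1\le b+2/D$, that $M^\circ$ is $\delta$-regular at $b$, and that $\sum R_j^2\ge D^2I^{-C}$. We claim $\Q_s(E')\ge cI^{-3}$. By \eqref{hit} and Lemma \ref{reg}(a), only the last condition needs an argument.

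If $r\ge2$, then $w\le CI$ and $1/s_-\le CI/D$. By \eqref{diag} with $u=I$, which applies also to the stochastically larger $|x_0|^2$,
\[
\sum(b-\lambda_j)=(w+1)b-\tr M+\lambda_1-b\le I^C/D
\]
outside an event of probability $e^{-I}$. Then $R_2\ge DI^{-C}$.

If $r<2$, let $b'>b$ be the threshold whose smaller root is $s_--D/2$. Then $b'-b=|h'(s_--D/2)|\le CI/D$, and by \eqref{slope} its larger root is at most $s_++CD$. Lemma \ref{reg}(a) at $b$ and at $b'$ gives, outside an event of probability $2e^{-\Lambda^9}$,
\[
D/4\le\sum\Big(\frac1{b-\lambda_j}-\frac1{b'-\lambda_j}\Big)\le(b'-b)\sum R_j^2 .
\]
This proves the claim.

\step{Step 3. The lower bound on $p$.}
Let $U(M)$ be the mass, under $e^{\varphi^\intercal(M-b)\varphi/2}d\varphi$, of those $\varphi$ with $|\varphi|^2\le s_+$ for which the compression to $\varphi^\perp$ has an eigenvalue at least $b$. By Step 2 of Appendix A and \eqref{mass},
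\[
\E[U(M)]=c_wp\int_0^{s_+}a\le Cc_wpDa(s_-).
\]
Fix $M$ in $E'$. The eigencoordinates $j\ge2$ have total mass $K=\prod(2\pi R_j)^{1/2}$, and after normalization $\varphi_j=\sqrt{R_j}g_j$. Put $\xi=\sum R_jg_j^2$. By the Chebyshev and Paley--Zygmund inequalities, with probability at least $c$ both $\xi\le s_-+D/2$ and $\sum R_j^2g_j^2\ge\frac12\sum R_j^2$. By the secular equation, every $\varphi_1$ with $\varphi_1^2\le\sum R_j^2/(2D)$ is then counted in $U$, with weight at least $1$. So $U(M)\ge K\sqrt D\,I^{-C}$.

On the other hand,
\[
F_{M,b}(s)=K\,\E\big[(s-\xi)^{-1/2}e^{(\lambda_1-b)(s-\xi)/2};\ \xi<s\big]\le CK/\sqrt D .
\]
Here, on $[s-D/4,s]$ the density of $\xi$ is at most $8/D$, because its mode is below $s_-+D/8$. On the remaining range we used $\E e^{(s-\xi)/D}\le\exp\{(s-\sum R_j)/D+\sum R_j^2/D^2\}\le C$.

Thus $F_{M,b}(s)\le I^CU(M)/D$ on $E'$, and \eqref{tilt} gives $a(s)\Q_s(E')\le I^Cp\,a(s_-)$. Since $h(s)\le h(s_+)$ and $s\le CIs_-$, we conclude that $p\ge I^{-C}e^{-I}$.

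\step{Step 4. The overshoot.}
Let $|y|\le3\sqrt I$. By \eqref{slope}, replacing $b$ by $b+y/D$ moves each root by at most $CD|y|/I$. The derivative of $I_w$ is half the distance between the roots, so $I_w(b+y/D)=I+y/2+O(1)$. The two bounds on $p$, applied at these thresholds, show that
\[
\psi(y):=\Phi^{-1}(\P(Z_0\le b+y/D))=\sqrt{2I}+y/\sqrt{8I}+O(I^{-1/2}\log I).
\]
By (T2), $\psi$ is concave. Comparing with chords of length $\sqrt I$ gives $\psi'(y)=(8I)^{-1/2}+O(I^{-1}\log I)$ for $|y|\le\sqrt I$. The hazard rate is therefore
\[
\psi'\,\Phi'(\psi)/(1-\Phi(\psi))=\psi'\psi\,(1+O(1/I))=\tfrac12+O(I^{-1/2}\log I).
\]
Integrating in $y$ finishes the proof.\qed

\app{Proof of Lemma \ref{block}}\label{app:block}

Put $N=w+m$, $\rho=r-1=D/s_-$, $A=\Lambda^5$ and $\beta=\Lambda^8/\sqrt{mI}$. From $r\le\Lambda$ and \eqref{scale},
\[
\rho\le\Lambda,\qquad m\rho^2\le2\Lambda^3,\qquad m\le C\Lambda^2w/I,\qquad \delta/s_-\le\beta,\qquad w^{-1/2}\le\beta .
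\]
In particular Lemma \ref{reg} applies.

Given its spectrum, $G_N$ is the matrix of a fixed operator in a uniformly random orthonormal basis $o_1,\ldots,o_N$. Then $G_n$ is the compression to $V_n={\rm span}(o_1,\ldots,o_n)$. Let $u_n\in V_n$ be its unit top eigenvector. Put $\eta_i=\chi\langle u_N,o_i\rangle$, with an independent $\chi^2\sim\chi_N^2$. The $\eta_i$ are independent standard normal variables, independent of the spectrum of $G_N$. For $0\le t\le m$ define
\[
W_t=\rho\sum_{i\le t\text{ or }t+w<i\le N}(\eta_i^2-1).
\]
In Steps 1--3 we show that for each $t$, outside an event of probability $e^{-I-\Lambda^4}$, we have $X_N\le A$ and
\begin{equation}\label{lin}
\begin{aligned}
X_N<-A&\ \Longrightarrow\ D(Z_t-b)<-1,\\
X_N\ge-A&\ \Longrightarrow\ |D(Z_t-b)-X_N+W_t|\le1/\Lambda .
\end{aligned}
\end{equation}
By permutation symmetry we may take $t=0$, where $D(Z_0-b)=X_w$. Lemma \ref{reg}(b) disposes of $X_N>A$.

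\step{Step 1. Removing one observation.}
Reveal $o_N,o_{N-1},\ldots$ in this order. Call $n>w$ {\it admissible} if $|X_n|\le2\Lambda^8$ and $G_n^\circ$ is $\delta$-regular at $z_n$. Condition on the past at such an $n$, and write $o_n=g/|g|$ in an eigenbasis of $G_n$. Let $\lambda_j=\lambda_j(G_n)$ and $R_j=1/(z_n-\lambda_j)$ for $j\ge2$. The drop $\Delta=\lambda_1-\lambda_1(G_{n-1})$ solves
\[
\Delta\, S(\lambda_1-\Delta)=g_1^2,\qquad S(\lambda)=\sum_{j\ge2}\frac{g_j^2}{\lambda-\lambda_j},
\]
and the left side increases with $\Delta$. For $|\lambda-z_n|\le1/(4\delta)$ we have $|S(\lambda)-s_-|\le\delta\,\Xi$, where
\[
\Xi=\delta^{-1}\Big|\sum R_jg_j^2-s_-\Big|+\delta^{-2}\sum R_j^2g_j^2,\qquad\|\Xi\|_\nu\le C\nu\quad(\nu\ge1).
\]
The event $\Omega_n=\{g_1^2+\Xi\le1/(16\beta)\}$ fails with probability at most $Ce^{-c/\beta}$. As $|\lambda_1-z_n|\le1/(8\delta)$, on $\Omega_n$ we have $\Delta\le1/(8\delta)$. Hence $Y_n=s_-\Delta\one_{\Omega_n}$ satisfies
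\begin{equation}\label{drop}
0\le Y_n\le2g_1^2,\qquad |Y_n-g_1^2|\one_{\Omega_n}\le2\beta g_1^2\Xi,\qquad \E[Y_n\mid\text{past}]=1+O(\beta).
\end{equation}
The vector $u_{n-1}$ is proportional to the vector with coordinates $1$ and $-\Delta g_j/(g_1(\lambda_1-\Delta-\lambda_j))$, $j\ge2$. Choose its sign so that $\langle u_{n-1},u_n\rangle>0$. On $\Omega_n$, its component orthogonal to $u_n$ has norm at most $3\beta|g_1|\sqrt\Xi$. This component, multiplied by $\one_{\Omega_n}$, has conditional mean zero, by the symmetry $(g_j)_{j\ge2}\mapsto-(g_j)_{j\ge2}$.

\step{Step 2. Removing many observations.}
Let $\tau$ be the largest $n\in[w,N]$ with $X_n\ge-A$. If there is none, \eqref{lin} holds. By Lemma \ref{reg}(b), $\tau$ exists with probability at most $e^{-I+A}$. Each step raises $X$ by at most $\rho$, so $X_\tau\le-A+\Lambda$ if $\tau<N$.

Condition on the past at $\tau$. Continue until an index is not admissible, or some $\Omega_n$ fails, or $w$ is reached. Until then $X_{n-1}-X_n=\rho(1-Y_n)$. A failure of some $\Omega_n$ has probability at most $Cme^{-c/\beta}\le e^{-\Lambda^7}$. The total drift is at most $Cm\rho\beta\le1$ in absolute value.

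Since $Y_n\ge0$ has bounded second moment, its lower tail is sub-Gaussian. So a rise of $X$ by $A/2$ has probability at most $e^{-cA^2/(m\rho^2)}\le e^{-c\Lambda^7}$. By \eqref{drop} and Bernstein's maximal inequality, a fall by $\Lambda^8$ has probability at most $e^{-c\Lambda^7}$. Without these events, $|X_n|$ stays below $2\Lambda^8$. A loss of regularity in that range has unconditional probability at most $CIe^{-I+\Lambda^8-\Lambda^9}$, by Lemma \ref{reg}(c).

Thus, outside an event of probability $e^{-I-\Lambda^6}$, the procedure reaches $w$ and $X_w\le X_\tau+A/2$. This proves the first line of \eqref{lin}.

\step{Step 3. Linearization.}
Now condition on a spectrum with $|X_N|\le A$, so that $\tau=N$. Stop all sums as in Step 2, and take $\nu=\Lambda^6$. Apply (T3) to the components of $u_{n-1}-u_n$ orthogonal to $u_n$. The parallel components are bounded by the squared norms of the orthogonal ones. For the stopped vectors we get
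\[
\|u_n-u_N\|_\nu\le C\nu^2(\sqrt m\,\beta+m\beta^2)\le C\Lambda^{20}/\sqrt I .
\]
Let $v_n$ be the normalized projection of $u_N$ on $V_n$, so that $|u_n-v_n|\le2|u_n-u_N|$. At step $n$,
\[
g_1^2=|g|^2\langle u_n,o_n\rangle^2,\qquad \eta_n^2=\Big(\sum_{i\le n}\eta_i^2\Big)\langle v_n,o_n\rangle^2,
\]
and both prefactors are $\chi_n^2$ variables. By \eqref{drop} and $w^{-1/2}\le\beta$, on $\Omega_n$ the difference $Y_n-\eta_n^2$ equals
\[
d_n=n\langle u_n,o_n\rangle^2-n\langle v_n,o_n\rangle^2
\]
up to an error of $L^\nu$ norm $C\nu^2\beta$. Given the past, $o_n$ is uniform on the sphere of $V_n$. So $d_n$ has conditional mean zero and conditional $L^\nu$ norm at most $C\nu|u_n-v_n|$. By (T3), on the event that the procedure reaches $w$, the variable $X_w-X_N+W_0$ has $L^\nu$ norm at most
\[
C\rho m\nu^2\beta+C\rho\sqrt m\,\nu^2\Lambda^{20}/\sqrt I\le C\Lambda^{34}/\sqrt I=C\Lambda^{-16}.
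\]
By Markov's inequality it exceeds $1/\Lambda$ with conditional probability at most $e^{-\Lambda^6}$. Multiplying by $\P(X_N\ge-A)\le e^{-I+A}$ proves \eqref{lin}.

\step{Step 4. Reduction to a grid.}
Let $f_t$ be $D(Z_t-b)$ truncated to $[-1,0]$. Let $u\in\mathbb R^{w+1}$ be the top eigenvector of $G_{w+1}$; up to sign it is uniform and independent of the spectrum. Deleting index $i$ lowers $\lambda_1(G_{w+1})$ by at most $2u_i^2(\lambda_1(G_{w+1})-\min_j|x_j|^2)$. To see this, test with $u$ deprived of its $i$th coordinate if $u_i^2\le1/2$, and with a coordinate vector otherwise.

By \eqref{scale}, $\Lambda w\ge cI$ and $w\rho\ge c\sqrt{wI}$. So \eqref{diag} with $u=\Lambda$ and \eqref{plus} with $y=\Lambda w\rho$ show that $\lambda_1(G_{w+1})-\min_j|x_j|^2\le C\Lambda w/s_-$, outside an event of probability $e^{-I}w^{-2}$. Also $f_1=f_0$ unless $\lambda_1(G_{w+1})\ge b-1/D$. Hence
\[
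\E|f_1-f_0|^4\le C(\Lambda\rho)^4I^2e^{-I}+e^{-I}w^{-2}\le I^Cp/m^2 .
\]
We now use a forward--backward decomposition in the manner of Lyons and Zheng (1988). Given the $w-1$ observations common to windows $t$ and $t+1$, the variables $f_t$ and $f_{t+1}$ have the same conditional mean $\bar f_t$. The terms $f_{t+1}-\bar f_t$ are martingale differences forward in time, and the terms $f_t-\bar f_t$ are martingale differences backward in time. By Jensen's inequality, both have $L^4$ norm at most $\|f_1-f_0\|_4$. So (T3) gives $\E\max_{t\le j}|f_t-f_0|^4\le I^Cp\,j^2/m^2$.

Take as grid the multiples of $j=\lceil mI^{-C_1}\rceil$ in $[0,m]$, where $C_1\ge2$ is a large absolute constant. If $j=1$ the grid contains every point. Otherwise, summing over its cells shows that, outside an event of probability $p/I$, every $f_t$ is within $1/\Lambda$ of its value at the preceding grid point. The same holds for $W_t$ outside an event of probability $e^{-\Lambda^6}$, by Bernstein's maximal inequality and $j\rho^2\le4\Lambda^3I^{-C_1}$. This last event is independent of $X_N$, so its intersection with $\{X_N\ge-A\}$ has probability at most $p/I$.

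\step{Step 5. Evaluation.}
Let $W=\min_tW_t$, and apply \eqref{lin} at all grid points. Up to $O(p/I)$, both probabilities in the lemma lie between the two numbers
\[
\P\big(X_N\ge\max(W\pm2/\Lambda,-A)\big).
\]
We have $sh'_{N,z_N}(s)=(s-s_-)\{(s_+-s)q(s)+m/s_-\}$. So the roots for $(N,z_N)$ are $s_-$ and $s_++O(D\Lambda^2/I)$, and $I_N(z_N)\ge I$. Lemma \ref{one} for $(N,z_N)$ gives
\[
\P(X_N\ge y)=p^*e^{-y/2}(1+O(1/\Lambda))\quad(|y|\le A),\qquad p^*=\P(X_N\ge0)\le I^Cp .
\]
The sub-Gaussian lower tail of $\eta_i^2$ gives $\P(W\le-y)\le2e^{-cy^2/\Lambda^3}$. Hence $|W|>A/2$ contributes $O(p/I)$, and both probabilities equal $p^*\E[e^{-W/2}](1+O(1/\Lambda))+O(p/I)$. The same argument for $t=0$ alone gives $p=p^*\E[e^{-W_0/2}](1+O(1/\Lambda))$.

Tilting by $e^{-W_0/2}$ divides the variance of $\eta_{w+1},\ldots,\eta_N$ by $r$. So both probabilities equal $pH_m(1+O(1/\Lambda))$, where
\[
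H_m=\frac{\E e^{-W/2}}{\E e^{-W_0/2}}=\E\exp\max_{0\le t\le m}S_t,\qquad S_t=\frac\rho2\sum_{i\le t}\Big(\frac{g_i^2}r-\tilde g_i^2\Big),
\]
and $(\tilde g_i)$ is an independent copy of $(g_i)$.

We have $\E e^{S_1}=1$, and tilting by $e^{S_n}$ turns the law of $S_n$ into that of $-S_n$. Thus $\E e^{S_n^+}=2-2\alpha_n$, where
\[
\alpha_n=\P(S_n>0)\le\E e^{S_n/2}=\Big(\frac{2\sqrt r}{1+r}\Big)^n\le e^{-n\gamma^2/8}.
\]
Put $\theta_0=1$ and $\theta_n=H_n-H_{n-1}=\E(1-\exp\max_{1\le t\le n}S_t)^+$. This sequence is nonincreasing. Spitzer's (1956) identity $\sum_{n\ge0}v^nH_n=\exp\sum_{n\ge1}v^n\E[e^{S_n^+}]/n$ becomes
\[
(1-v)\sum_{n\ge0}\theta_nv^n=\exp\Big\{-2\sum_{n\ge1}\alpha_nv^n/n\Big\}.
\]
Letting $v\uparrow1$ shows that $\theta_n\downarrow\theta_\infty=\exp\{-2\sum\alpha_n/n\}$. Differentiating at $v=1$ gives $\sum(\theta_n-\theta_\infty)=2\theta_\infty\sum\alpha_n\le16\theta_\infty/\gamma^2$. Hence $H_m=m\theta_\infty(1+O(1/\Lambda))$.

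It remains to identify $\theta_\infty$. Let $\zeta=2\arctan(1/\sqrt r)$, so that $\cos\zeta=(r-1)/(r+1)$. The beta law of a ratio of chi-squares and Wallis' identity give
\[
\frac{\alpha_n}n=\frac{\int_0^\zeta\sin^{n-1}t\,dt}{n\int_0^\pi\sin^{n-1}t\,dt}=\frac1\pi\int_0^\zeta\!\int_0^{\pi/2}\sin^{n-1}t\,\sin^nv\,dv\,dt .
\]
Summing the geometric series and integrating in $v$,
\[
2\sum_{n\ge1}\frac{\alpha_n}n=\frac2\pi\int_0^\zeta\Big(\frac{\pi/2+t}{\cos t}-\frac\pi2\Big)\frac{dt}{\sin t}
=\log\frac{1+\cos\zeta}{2\cos\zeta}+\frac1\pi\int_0^{2\zeta}\frac t{\sin t}\,dt .
\]
So $\theta_\infty=\Theta(r)$.\qed

\app{Proof of Lemma \ref{pair}}

For $t\ge w$ the windows are independent, so let $t<w$. The joint probability equals $\E[\P(Z_0\ge b\mid x_{t+1},\ldots,x_w)^2]$, which decreases in $t$ by Jensen's inequality. We may therefore assume $1\le\tau:=t\gamma^2\le I^3+1$. Put $N=w+t$. Let $\Pi(B)$ be the probability that the compression of $B$ to a uniformly random subspace of codimension $t$ has an eigenvalue at least $b$. It does not decrease when an eigenvalue of $B$ is raised or a new one is appended.

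\step{Step 1. Comparison with independent subspaces.}
Take two independent uniform $w$-dimensional subspaces of $\mathbb R^N$, and express the data in their principal bases. This gives two samples of size $w$ whose $i$th members have correlation $\rho_i\ge0$, with different pairs independent. At least $w-t$ of the $\rho_i$ equal $1$.

By the Hermite expansion, the probability that both samples exceed $b$ is a power series in the $\rho_i$ with nonnegative coefficients. Setting the other $t$ correlations to zero gives our two windows. Hence
\[
\P(Z_0\ge b,Z_t\ge b)\le\E[\Pi(G_N)^2]=\E[\one_{\{Z_0\ge b\}}\Pi(G_N)].
\]
If $\lambda_1(G_N)\le z$, then $\Pi(G_N)\le\Pi(z\oplus M_N^\circ)$ by interlacing. Also $\Pi(z\oplus M_N^\circ)\le\Pi(z\oplus G_N)$ always. Apply \eqref{dom} with $n=w$, $y=0$ and $Y=\one_{\{\lambda_1(M_w)\ge b\}}\Pi(z\oplus M_N^\circ)$. For every $z$ we obtain
\begin{equation}\label{split}
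\P(Z_0\ge b,Z_t\ge b)\le\P(\lambda_1(G_N)>z)+CIe^{-I}\,\E[\Pi(z\oplus G_N)].
\end{equation}

\step{Step 2. Choice of $z$.}
For $s_0\in[s_-,s_+]$ put $z=b+t/s_0$, $\kappa=\kappa_{s_0}$ and
\[
\mu=\min_{s_-\le s\le s_0}\{h(s)-h(s_-)+t\kappa(s)\}\le2I .
\]
The difference $t\kappa(s_+)-2\mu$ is positive at $s_0=s_-$ and negative at $s_0=s_+$. Choose $s_0$ so that it vanishes, and let $s'$ attain the minimum. Since $\kappa(s)\ge(s-s_0)^2/(2s_+^2)$ on $(0,s_+]$, we have $s_+-s'\le4D\sqrt{\mu/\tau}$. By \eqref{slope}, $s'-s_-\le CD\sqrt{\mu/I}$ and $\mu\ge2I-CI(s_+-s')/D$. Therefore
\begin{equation}\label{mu}
\mu\ge c\min(\tau,I),\qquad \mu\ge2I-C\ \text{ if }\tau\ge I^3 .
\end{equation}
Also $\mu\le CI(s_0-s_-)/D$, so $s_0-s_-\ge cD/I$.

Up to a constant, $h_{N,z}=h+t\kappa$. Comparing its values at $s'$ and $s_+$ gives $I_N(z)\ge I+\mu/2$. So the first term of \eqref{split} is at most $CIe^{-I-\mu/2}$.

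\step{Step 3. The second term.}
Let $B=z\oplus z\oplus M_N$, and let $V\subset\mathbb R^{N+3}$ be uniform of codimension $t$. Weight $(B,V,\varphi)$, $\varphi\in V$, by $e^{\varphi^\intercal(B-b)\varphi/2}d\varphi$. Up to a constant, this amounts to choosing $\varphi\in\mathbb R^{N+3}$ with the extra weight $|\varphi|^{-t}$, and then $V$ uniformly among the subspaces containing $\varphi$. Write $\varphi=(\varphi',\varphi'')\in\mathbb R^2\times\mathbb R^{N+1}$. By \eqref{tilt}, the density of $|\varphi|^2$ is proportional to
\[
\tilde a(s)=e^{t\kappa(s)/2}\int_0^sa(u)e^{-t\kappa(u)/2}\,du .
\]
Given $\varphi$, the compression of $B$ to $U=\varphi'^\perp\oplus\varphi''^\perp$ is distributed as $z\oplus G_N$, and $V\cap U$ is an independent uniform subspace of codimension $t$ in $U$. So the compression of $B$ to $V$ has an eigenvalue at least $b$ with conditional probability at least $\E[\Pi(z\oplus G_N)]$. Applying \eqref{push} to this compression and averaging,
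\[
\E[\Pi(z\oplus G_N)]\int_{s_-}^{s_0}\tilde a\le2D\,\tilde a(s_0).
\]
For $u\le s_-$ we have $t\kappa(u)\ge\mu$. With \eqref{mass} and the definition of $\mu$, this gives $\tilde a(s_0)\le CDa(s_-)e^{-\mu/2}$. On $[s_-,s_0]$ we have $t|\kappa'|\le\tau r/D\le CI^4/D$. Restricting both integrals to $[s_-,s_-+DI^{-5}]$ therefore gives $\int_{s_-}^{s_0}\tilde a\ge cD^2I^{-10}a(s_-)$.

Thus $\E[\Pi(z\oplus G_N)]\le I^Ce^{-\mu/2}$. Now combine \eqref{split}, \eqref{mu} and Lemma \ref{one}.\qed

\app{Proof of Theorem \ref{main} and Corollary \ref{white}}

The function $I_w$ is continuous and nondecreasing, with range $[0,\infty)$. By Lemma \ref{one} and the monotonicity of $p$ in $b$, large $L$ forces large $I$, and (i) follows. By \eqref{scale}, $w\Theta(r)\le Cw^{1/3}I^{2/3}$. So $wp^2\le1$ implies $wp\,\Theta(r)\le Cp^{1/3}I^{2/3}$, which gives the condition in (iii).

\step{Step 1. The lower bound.}
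The events $\{Z_t<b\}$ are symmetric convex sets of the data. If $m$ consecutive windows contain an exceedance with probability at most $P$, then (T2) gives $\P(T_{\rm E}\ge w+jm)\ge(1-P)^j$. Hence
\[
\E[T_{\rm E}]\ge w(1-p)+m(1-P)/P .
\]
If $r\le\Lambda$, use Lemma \ref{block}, where $P\le C\Lambda p$. If $r>\Lambda$, use $m=1$, $P=p$ and $\Theta(r)=1-O(\Lambda^{-1/2})$. This proves (ii).

\step{Step 2. The upper bound for $r\le\Lambda$.}
If the full windows inside $n$ consecutive observations contain an exceedance with probability at least $P$, then independent repetition gives $\E[T_{\rm E}]\le n/P$.

Take $K=\lceil\Lambda w/m\rceil\le Cw\Theta(r)$ blocks as in Lemma \ref{block}, separated by gaps of $\lceil\sqrt\Lambda/\gamma^2\rceil$ windows. They use $n=Km(1+O(\Lambda^{-1/2}))$ observations. Let $B_i$ be the event of an exceedance on the grid of block $i$. By Lemma \ref{pair},
\[
\sum_{j\ne i}\P(B_i\cap B_j)\le I^Cp\,\big(e^{-c\sqrt\Lambda}+I^3e^{-cI}+Kp\big)\le p/I,
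\]
provided the exponent in the condition of (iii) is large enough. Bonferroni's inequality and Lemma \ref{block} give $P\ge Kmp\,\Theta(r)(1-C/\Lambda)$. So $p\,\Theta(r)\E[T_{\rm E}]\le1+C\Lambda^{-1/2}$.

\step{Step 3. The upper bound for $r>\Lambda$.}
Here $w\le CI$. Put $\ell=\log I$. Since $q\ge q(0)$, we have $sh'(s)\ge1$ at $s=3s_-$. So the roots for $(w+1,b)$ lie in $[s_-,s_+]$, the smaller one is at most $3s_-\le CD/\Lambda$, and $I-\frac12\log r\le I_{w+1}(b)\le I$.

Apply \eqref{plus}, and Lemma \ref{reg}(c) for $(w+1,b)$ with $m=0$. Outside an event of probability $p/I$, the spectrum of $G_{w+1}$ either has $\lambda_1<b$ or satisfies
\[
\lambda_2<b\le\lambda_1\le b+\ell^2/D,\qquad\sum_{j\ge2}\frac1{b-\lambda_j}\le CD/\Lambda .
\]
In the second case the secular equation gives, for $t=1$,
\[
\Pi(G_{w+1})=\P\Big(g_1^2\le(\lambda_1-b)\sum_{j\ge2}\frac{g_j^2}{b-\lambda_j}\Big)\le C\ell/\sqrt\Lambda .
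\]
By Step 1 of Appendix D and monotonicity in the lag, $\P(Z_0\ge b,Z_t\ge b)\le Cp\,\ell/\sqrt\Lambda$ for all $t\ge1$. Use this for $t\le\ell^2$ and Lemma \ref{pair} for larger $t$. By Bonferroni's inequality, $K=\lceil\Lambda w\rceil\le I^2$ consecutive windows contain an exceedance with probability at least $Kp(1-C\ell^3/\sqrt\Lambda)$. They use fewer than $K+w$ observations, so $p\,\E[T_{\rm E}]\le1+C\ell^3/\sqrt\Lambda$.

Since $\Theta\le1$ and $\ell^3/\sqrt\Lambda\le CL^{-1/250}$, part (iii) follows from Steps 1--3.\qed

\step{Step 4. White noise.}
Let $\Sigma=\Id$, and let $f_j$ be the density of the $j$th nonzero eigenvalue of $G_w$. Singling out one variable in the joint Wishart eigenvalue density gives
\[
\sum_j(-1)^{j-1}f_j(\lambda)=\frac{\sqrt\pi\,2^{-(k+w-1)/2}}{\Gamma(k/2)\Gamma(w/2)}\,\lambda^{(|w-k|-1)/2}e^{-\lambda/2}\,\E\prod_i(\lambda-\mu_i),
\]
where the $\mu_i$ are the $\min(k,w)-1$ squared singular values of a $(k-1)\times(w-1)$ standard Gaussian matrix. By the Cauchy--Binet formula, their $j$th elementary symmetric function has mean $j!\binom{k-1}j\binom{w-1}j$. Hence $\hat p=\sum_j(-1)^{j-1}\P(\lambda_j(G_w)\ge b)$. By Lemmas \ref{reg}(c) and \ref{one}, $0\le p-\hat p\le\P(\lambda_2(G_w)\ge b)\le p/I$. This proves Corollary \ref{white}.\qed

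\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\it Proc. Amer. Math. Soc.} 6.

Bao, Z., Cheong, K. M., Li, Y. and Qiu, J. (2026). A spectral approach for online covariance change point detection. arXiv:2601.22602.

Bao, Z., Cipolloni, G., Erd\H{o}s, L., Henheik, J. and Kolupaiev, O. (2025). Law of fractional logarithm for random matrices. arXiv:2503.18922.

Bao, Z. and Xu, R. (2026). Secular dynamics and the LFL for $\beta$ corner process. arXiv:2611.15096.

Burkholder, D. L. (1991). Explorations in martingale theory and its applications. {\it Lecture Notes in Math.} 1464.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. {\it Math. Res. Lett.} 8.

Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. {\it Math. Scand.} 53.

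Fang, X. and Siegmund, D. (2016). Poisson approximation for two scan statistics with rates of convergence. {\it Ann. Appl. Probab.} 26.

Guionnet, A. and Husson, J. (2020). Large deviations for the largest eigenvalue of Rademacher matrices. {\it Ann. Probab.} 48.

Husson, J. and McKenna, B. (2023). Large deviations for the largest eigenvalue of generalized sample covariance matrices. arXiv:2302.02847.

Johnson, N. L. and Rogers, C. A. (1951). The moment problem for unimodal distributions. {\it Ann. Math. Statist.} 22.

Kuriki, S. and Takemura, A. (2001). Tail probabilities of the maxima of multilinear forms and their applications. {\it Ann. Statist.} 29.

Li, L. and Li, J. (2023). Online change-point detection in high-dimensional covariance structure with application to dynamic networks. {\it J. Mach. Learn. Res.} 24.

Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. {\it Ast\'erisque} 157--158.

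Maillard, A. (2021). Large deviations of extreme eigenvalues of generalized sample covariance matrices. {\it Europhys. Lett.} 133.

Paquette, E. and Zeitouni, O. (2017). Extremal eigenvalue correlations in the GUE minor process and a law of fractional logarithm. {\it Ann. Probab.} 45.

Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. {\it Trans. Amer. Math. Soc.} 145.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. {\it Far East J. Theor. Stat.} 48.

Siegmund, D. and Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics. {\it Bernoulli} 6.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. {\it Trans. Amer. Math. Soc.} 82.

Xie, L., Moustakides, G. V. and Xie, Y. (2023). Window-limited CUSUM for sequential change detection. {\it IEEE Trans. Inform. Theory} 69.

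Xie, L., Xie, Y. and Moustakides, G. V. (2020). Sequential subspace change-point detection. {\it Sequential Anal.} 39; arXiv:1811.03936.

Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class $L$. {\it Ann. Probab.} 6.

\endgroup
\end{document}
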